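# Fitted Q-Iteration Beyond the Godunov Barrier: A Sharp Nyquist Condition for Controlled Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fitted Q-iteration for uniformly elliptic controlled diffusions when each iterate is rebuilt from sensors by a high-order, non-monotone rule. Let $\delta$ be the time step and $h$ the sensor spacing. For Hölder coefficients, with control in both drift and volatility, we prove that every reconstruction of order greater than two yields a convergent iteration once $h\le\kappa_0\sqrt\delta$, where $\kappa_0$ is independent of $\delta$. No filter, limiter or regularization is needed. The proof rests on an Evans–Krylov estimate for the Bellman recursion that is uniform in $\delta$ and tolerates rough errors. We then show that the scale $\sqrt\delta$ is sharp. For one smooth problem in dimension five, cubic spline interpolation makes the iterates blow up along a sequence of grids whenever $h\ge\kappa_1\sqrt\delta$, although it is stable for each single action. Exact least squares with Fourier features has the same instability in dimension nine. We do not analyze exploration or stochastic-gradient training.

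**Keywords:** Fitted Q-Iteration, Non-Monotone Schemes, Evans–Krylov Estimates, Spline Interpolation, Stochastic Optimal Control.

## 1 Introduction

This paper concerns the stability of Bellman iteration for a controlled diffusion when the Q-function is stored at a discrete set of sensors. Each of the $T/\delta$ updates reconstructs the function from its sensor values, maximizes over actions, and averages over a diffusion step of length $\delta$. Any fixed amplification by the reconstruction threatens to compound as $\delta\to0$.

Qi (2026) avoids this by requiring the reconstruction to be a positive average of sensor values. That caps its accuracy at second order, which he calls the *Godunov barrier*, although the targets are $C^{2,\alpha}$. In a separate discussion of residual learning, he uses a Fourier argument to propose a *diffusion Nyquist condition* $h\lesssim\sqrt{\nu\delta}$, where $\nu$ is the ellipticity constant.

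We ask whether the second condition can replace the first. **If the sensors resolve the diffusion length, may monotonicity be dropped altogether?** The answer is yes. Moreover, the diffusion length is the actual stability threshold, up to constants, for standard spline interpolation.

### 1.1 Main Contributions

First, we prove a $C^{2,\beta}$ estimate for Bellman iterates that is uniform in $\delta$ away from the terminal time. It survives arbitrary measurable errors of order $\delta^{1+\beta/2}$ at every step (Theorem 5).

Second, we deduce convergence for every reconstruction of order $2+\alpha$, linear or not, when $h/\sqrt\delta$ is below a fixed constant (Theorem 7). On a torus, accuracy $\varepsilon\ge\delta^{\beta/2}$ then costs $O(\delta^{-d/2})$ state sensors. The corresponding count in Qi (2026) is $O(\varepsilon^{-d/2}\delta^{-(3+\alpha)d/4})$. The regularity of the fitted iterates, which is assumed there, is part of our conclusion.

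Third, we prove a converse for splines of every odd degree at least three (Theorem 10), and an instability result for Fourier least squares (Proposition 11). In these examples, shrinking the time step on a fixed grid destroys an accurate method.

### 1.2 Literature Review

Stability of fitted iteration with averagers, and divergence without them, go back to Gordon (1995) and Tsitsiklis and Van Roy (1996). Mou (2026) uses ellipticity to obtain guarantees for general function classes, with a Sobolev-proximal algorithm and uncontrolled volatility.

In numerical analysis our iteration is a semi-Lagrangian scheme, and the standard convergence theory requires monotonicity (Barles and Souganidis, 1991). Monotone interpolation produces an error term $h^2/\delta$ (Debrabant and Jakobsen, 2013). Warin (2013a,b) admits high-order interpolation after truncation, with an error term $h/\delta$. Neither term vanishes when $h\asymp\sqrt\delta$.

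Other approaches to non-monotone schemes use filters (Bokanowski et al., 2016), a Cordes condition (Smears and Süli, 2014), low-dimensional energy estimates (Bokanowski et al., 2018), or substitutes for the comparison argument (Nakano, 2018; Basti and Camilli, 2026). Pooley et al. (2003) observed failures of non-monotone time stepping numerically. The closest predecessor of Theorem 7 is Ferretti (2002), who shows that large time steps stabilize high-order interpolation for first-order convex Hamilton–Jacobi equations. We know of no earlier theorem for unmodified high-order interpolation, general controlled volatility and fixed $h/\sqrt\delta$, nor of a matching divergence result.

Our regularity proof adapts the perturbation method of Safonov (1988) and Caffarelli (1989). We stop it at a microscopic scale, as in Avellaneda and Lin (1987), and obtain compactness by reflection coupling (Lindvall and Rogers, 1986). Related discrete estimates include Schauder estimates for elliptic difference operators (Kuo and Trudinger, 2002) and asymptotic Hölder and $C^{1,\gamma}$ estimates for dynamic programming equations (Arroyo et al., 2021; Blanc et al., 2022).

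## 2 Preliminaries and Problem Formulation

### 2.1 The Control Problem and Its Bellman Iterates

Let $\mathcal A$ be a nonempty action set. Under a constant action $a$, the state in $\mathbb R^d$ follows
$$dX_s=b(s,X_s,a)\,ds+\sigma(s,X_s,a)\,dW_s .$$
Write $\Sigma=\sigma\sigma^\top$. The running reward is $r$ and the terminal reward is $g$.

**Assumption 1 (Coefficients).** There are $\alpha\in(0,1)$ and $\nu,K>0$ with the following properties.

1. $\nu I\le\Sigma\le KI$.
2. For every $a$, the parabolic Hölder norms $C^{\alpha/2,\alpha}([0,T]\times\mathbb R^d)$ of $\Sigma$, $b$ and $r$ are at most $K$.
3. $\|g\|_\infty+\operatorname{Lip}g\le K$.

The equation then has a unique weak solution. Let $T=N\delta$ with $\delta\le1$, and let $t_k=k\delta$ denote time to go. For $X$ started from $x$ at time $T-t_{k+1}$, put
$$P_k^af(x)=\mathbb E f(X_{T-t_k}),\qquad S_k^af(x)=P_k^af(x)+\mathbb E\int_{T-t_{k+1}}^{T-t_k}r(s,X_s,a)\,ds .$$
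The Bellman iterates of Qi (2026) are
$$Q^{(0)}=g,\qquad Q^{(k+1)}(\cdot,a)=S_k^a\Big[\sup_{a'}Q^{(k)}(\cdot,a')\Big].$$

### 2.2 Reconstruction and the Fitted Iteration

Given a reconstruction rule $\mathcal R$, the fitted iteration is
$$\hat V_0=g,\qquad \hat Q^{(k+1)}(\cdot,a)=S_k^a\hat V_k,\qquad \hat V_{k+1}=\sup_a\mathcal R\big[\hat Q^{(k+1)}(\cdot,a)\big]. \tag{1}$$

**Assumption 2 (High-Order Reconstruction).** There are $h,\Lambda>0$ and $\zeta\ge0$ such that, for each $f\in C^{2,\alpha}(\mathbb R^d)$ to which the rule is applied, $\mathcal Rf$ is continuous and
$$\|\mathcal Rf-f\|_\infty\le\Lambda h^{2+\alpha}\|f\|_{C^{2,\alpha}}+\zeta .$$

The rule may be nonlinear and may change with $k$ and $a$. The tolerance $\zeta$ can account for quadrature or network error.

**Example 3 (Admissible rules).** Suppose $\mathcal Rf(x)=\sum_j\ell_j(x)f(z_j)$ is continuous and reproduces quadratics, and that $\sum_j|\ell_j(x)|(1+|x-z_j|/h)^3$ is bounded uniformly in $x$ and $h$. Taylor's formula gives Assumption 2 with $\zeta=0$.

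This covers tensor-product cardinal spline interpolation of odd degree $2q-1\ge3$:
$$\mathcal I_hf(x)=\sum_{z\in\mathbb Z^d}f(hz)\prod_{i=1}^d\mathsf L(x_i/h-z_i).$$
The fundamental spline $\mathsf L$ is even and $C^{2,1}$, equals $\mathbf 1_{z=0}$ on $\mathbb Z$, and decays exponentially together with its first three derivatives (Schoenberg, 1973).

**Remark 4 (One-step estimates do not suffice).** Let $\zeta=0$ and $\eta=\Lambda(h/\sqrt\delta)^{2+\alpha}$. Parabolic smoothing gives $\|\mathcal RP_k^af\|_\infty\le(1+C\eta)\|f\|_\infty$, which compounds to $e^{C\eta T/\delta}$. Even granting Qi's bound $\delta^{-(1+\alpha)/2}$ for the fitted iterates, the accumulated error bound is $C\eta\delta^{-1/2}$. Neither argument gives convergence for fixed $\eta$.

### 2.3 The Evans–Krylov Exponent

We use the following form of the Evans–Krylov theorem (Krylov, 1987; Wang, 1992). Let $F$ be a convex function of symmetric matrices with $F(0)=0$ and
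$$\tfrac\nu2\operatorname{Tr}M'\le F(M+M')-F(M)\le\tfrac K2\operatorname{Tr}M'\qquad(M'\ge0).$$
Let $v$ be continuous on $[\frac14,1]\times\bar B_2$ and solve $\partial_tv=F(D^2v)$ in the interior in the viscosity sense. Then
$$\|v(1,\cdot)\|_{C^{2,\bar\alpha}(B_1)}\le C\sup|v|, \tag{2}$$
where $\bar\alpha\in(0,1)$ and $C$ depend only on $d,\nu,K$.

**Throughout, fix $\beta\in(0,\alpha]$ with $\beta<\bar\alpha$.** Unless stated otherwise, constants depend only on $d,\nu,K,\alpha,\beta,T$.

## 3 Regularity of the Perturbed Bellman Iteration

In this section the reconstruction is replaced by an arbitrary error of prescribed size.

**Theorem 5 (Uniform Smoothing with Rough Errors).** Let Assumption 1 hold and let $0\le n_*<N$. Suppose that $u_0=g$ and, for $1\le k\le n_*$,
$$u_k=\sup_aS_{k-1}^au_{k-1}+e_k,\qquad \|e_k\|_\infty\le\delta^{1+\beta/2}\,t_k^{-(1+\beta)/2}, \tag{3}$$
with $e_k$ Borel. Then, for $0\le n\le n_*$ and $\gamma\in\{\beta,\alpha\}$,
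$$\sup_a\|S_n^au_n\|_{C^{2,\gamma}}\le C_0\,\delta^{-(\gamma-\beta)/2}\,t_{n+1}^{-(1+\beta)/2}.$$

*Proof.* See Appendix A. ∎

The functions $u_n$ need not be differentiable. We show that they are well approximated by quadratics at all scales above $\sqrt\delta$. One diffusion step then supplies the regularity at smaller scales.

**Remark 6 (Uncontrolled volatility).** If $\Sigma$ does not depend on $a$, the proof applies (2) only to linear $F$. One may then take $\beta=\alpha$.

## 4 Stability and Approximation Analysis

### 4.1 Main Theorem: Convergence Without Monotonicity

**Theorem 7 (The Nyquist Condition Is Sufficient).** Let Assumptions 1 and 2 hold, and put
$$\eta=\Lambda\Big(\frac h{\sqrt\delta}\Big)^{2+\alpha}+\frac{\zeta}{\delta^{1+\beta/2}} .$$
There are $\eta_0,C>0$ such that, if $\eta\le\eta_0$, then for $1\le k\le N$,
$$\sup_a\|\hat Q^{(k)}(\cdot,a)\|_{C^{2,\beta}}\le Ct_k^{-(1+\beta)/2},\qquad \|\hat Q^{(k)}-Q^{(k)}\|_\infty\le C\eta\,\delta^{\beta/2}.$$
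When $\zeta=0$, the hypothesis reads $h\le\kappa_0\sqrt\delta$ with $\kappa_0=(\eta_0/\Lambda)^{1/(2+\alpha)}$.

*Proof.* See Appendix B.1. ∎

**Corollary 8 (Sensor Count).** Suppose also that the data are $\mathbb Z^d$-periodic. Cubic spline interpolation achieves $\max_k\|\hat Q^{(k)}-Q^{(k)}\|_\infty\le\varepsilon$ with
$$m\le C\,\delta^{-d/2}\max\{1,\delta^{\beta/2}/\varepsilon\}^{d/(2+\alpha)}$$
state sensors per action.

*Proof.* Take the least integer $1/h$ for which $\eta\le\min\{\eta_0,\varepsilon\delta^{-\beta/2}/C\}$, and set $m=h^{-d}$. ∎

**Remark 9 (Linear interpolation fails at this resolution).** Take one-dimensional Brownian motion, $r=0$, $g=\cos x$, and linear interpolation with $h=\kappa\sqrt\delta$. The nodal values evolve by a symmetric random walk with step variance
$$\delta\big(1+\kappa^2\,\mathbb E[\{Z/\kappa\}(1-\{Z/\kappa\})]\big),$$
where $Z$ is standard normal and braces denote the fractional part. By the central limit theorem, the limit solves the wrong heat equation for every fixed $\kappa>0$. Cubic splines give the correct limit for every $\kappa\le\kappa_0$.

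### 4.2 Blow-Up Below the Nyquist Resolution

Our examples have $T=1$, $b=0$ and
$$\mathcal A=\{-1,1\}^d,\qquad \Sigma_a=\tfrac1{10}I+aa^\top. \tag{4}$$
The controller chooses a diagonal of the cube along which to add noise.

**Theorem 10 (The Nyquist Condition Is Necessary for Splines).** Let $d=5$ and $g=0$. There is a $\mathbb Z^5$-periodic reward $r\in C^\infty([0,1]\times\mathbb R^5)$, independent of $a$, with the following property. For every odd spline degree at least three there are $\kappa_1,c>0$ such that (1), with $\mathcal R=\mathcal I_h$, satisfies
$$\max_{k\le N}\|\hat Q^{(k)}\|_\infty\ge\exp\Big(\frac{c}{h^2\log^2(1/h)}\Big)$$
for all sufficiently small $h=4^{-j}$ and all $\delta=1/N$ with $h\ge\kappa_1\sqrt\delta$.

*Proof.* See Appendix B.2. ∎

The exact iterates are bounded by $\|r\|_\infty$, and Theorem 7 applies to the same problem when $h\le\kappa_0\sqrt\delta$. Adding uncontrolled coordinates extends the example to every $d\ge5$.

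The maximization is essential. For a single action, the nodal update has a Fourier multiplier that is a convex combination of Gaussian multipliers, because $\widehat{\mathsf L}\ge0$ and $\sum_k\widehat{\mathsf L}(\xi+2\pi k)=1$. It is therefore nonexpansive in $\ell^2$ for all $h$ and $\delta$.

The instability also occurs for exact regression. Let $\Pi_n$ be the orthogonal projection of $L^2((\mathbb R/2\pi\mathbb Z)^d)$ onto trigonometric polynomials of degree at most $n$ in each variable. The underlying uniform measure is invariant under every constant action.

**Proposition 11 (Instability of Least Squares).** In (4), let $d\ge9$, $r=0$, $\mathcal R=\Pi_n$ and $g=e^{-n}\prod_i\cos(nx_i)$. There are $\tau_1,c>0$ such that $\|\hat Q^{(N)}\|_\infty\ge e^{cn^2}$ for all large $n$ and all $\delta=1/N\le\tau_1n^{-2}$.

*Proof.* See Appendix B.3. ∎

Here $g\to0$ in every $C^k$ norm. Conversely, the Lebesgue and Jackson inequalities give Assumption 2 for $\Pi_n$ with $h=1/n$ and $\Lambda=C\log^dn$. The threshold for least squares is thus located up to logarithms.

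## 5 Conclusion

For uniformly elliptic control problems, resolving the diffusion length removes the need for a monotone reconstruction. The Bellman recursion restores regularity fast enough to absorb the errors of any high-order rule. On coarser grids, maximization over volatilities can amplify an oscillation that each action alone would damp. For splines in dimension at least five, the transition occurs at $h\asymp\sqrt\delta$.

## Appendix A. Detailed Proof of the Regularity Estimate

Put $w_q(x)=(1+|x|^2)^{q/2}$. We measure the distance from quadratics at scale $s$ by
$$E(f;x_0,s)=\inf_{\deg p\le2}\ \sup_{x\in\mathbb R^d}\frac{|f(x)-p(x)|}{w_3((x-x_0)/s)} .$$
This is a seminorm in $f$. It vanishes on quadratics, is nondecreasing in $s$, and is at most $\|f\|_\infty$.

### A.1 Constant Coefficients

Let $\nu I\le\Sigma_a\le KI$, $|b_a|\le1$ and $\sup_ac_a=0$. No lower bound on $c_a$ is imposed. For an integer $\ell\ge1$ and $\tau=1/\ell$, define
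$$\mathcal Bf(x)=\sup_a\big\{\mathbb Ef(x+\tau b_a+\sqrt\tau\,\Sigma_a^{1/2}Z)+\tau c_a\big\},\qquad Z\sim N(0,I).$$
This operator is monotone, commutes with adding constants, and satisfies $\mathcal B0=0$. Since $|Dw_q|+|D^2w_q|\le Cw_q$, Itô's formula and Gronwall's lemma give
$$|f-f'|\le Aw_q\quad\Longrightarrow\quad|\mathcal Bf-\mathcal Bf'|\le Ae^{C\tau}w_q\qquad(q=3,4). \tag{5}$$

**Lemma 12 (Improved Quadratic Approximation).** There is $C_*=C_*(d,\nu,K)$ with the following property. For each $\theta\in(0,1)$ there is $\tau_0=\tau_0(\theta,d,\nu,K)\in(0,1)$ such that, if $\tau\le\tau_0$, $\sup_a|b_a|\le\tau_0$, and $f$ is Borel with $|f|\le Aw_3$, then
$$E(\mathcal B^\ell f;0,\theta)\le C_*A\theta^{2+\bar\alpha}.$$

*Proof.* Dividing $f$ and all $c_a$ by $A$, we may assume $A=1$.

**(i) Spatial continuity for bounded data.** Suppose first that $|f|\le J$. Define the odd function
$$\omega_t(\rho)=2J\,\mathbb E\operatorname{sign}(\rho+2\sqrt{\nu t}\,Z_1).$$
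We claim that $|\mathcal B^kf(x)-\mathcal B^kf(y)|\le\omega_{k\tau}(|x-y|)$. This holds for $k=0$.

Suppose $v$ has modulus $\omega_t$, and let $G$ be the $N(0,\nu\tau I)$ density. For $x\ne y$, let $\mathbb H$ be the half-space of points nearer to $x$ than to $y$, and let $z^*$ be the reflection of $z$ in $\partial\mathbb H$. Then
$$\begin{aligned}G*v(x)-G*v(y)&=\int_{\mathbb H}\big(G(z-x)-G(z-y)\big)\big(v(z)-v(z^*)\big)\,dz\\&\le\int_{\mathbb H}\big(G(z-x)-G(z-y)\big)\,\omega_t(|z-z^*|)\,dz\\&=\mathbb E\,\omega_t(|x-y|+2\sqrt{\nu\tau}\,Z_1)=\omega_{t+\tau}(|x-y|).\end{aligned}$$
Since $\Sigma_a\ge\nu I$, each transition law is $G$ convolved with a probability measure. Convolution, addition of constants and suprema preserve the modulus, which proves the claim. In particular, $\operatorname{Lip}\mathcal B^kf\le J/\sqrt{\nu k\tau}$.

**(ii) Continuity in time.** Let $v$ be bounded and $L$-Lipschitz. Its mollification $v_s$ at scale $s\le1$ satisfies $\|v-v_s\|_\infty\le Ls$ and $\|\mathcal Bv_s-v_s\|_\infty\le C\tau L/s$. Nonexpansiveness, with $s=\sqrt{k\tau}$, gives $\|\mathcal B^kv-v\|_\infty\le CL\sqrt{k\tau}$ for $k\le\ell$.

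**(iii) Compactness.** Now let $|f|\le w_3$ and write $v(k\tau,\cdot)=\mathcal B^kf$. By (5), $|v|\le Cw_3$. Truncating $f$ at heights $\pm R^3$ changes it by at most $w_4/R$. Hence (5), (i) and (ii) give, for grid times $t,t'\in[\frac14,1]$ and every $R\ge1$,
$$|v(t,x)-v(t',x')|\le\frac{C(w_4(x)+w_4(x'))}R+CR^3\big(|x-x'|+|t-t'|^{1/2}\big).$$
These functions are therefore locally equicontinuous, uniformly in all the data.

Suppose the lemma fails for some $\theta$, with $C_*$ the constant obtained in (v) below. Take counterexamples with $\tau_j\to0$ and $\sup_a|b_a^j|\to0$. Along a subsequence, $v_j$ converges locally uniformly on grid times to a continuous $v$ on $[\frac14,1]\times\mathbb R^d$.

The functions $F_j(M)=\sup_a\{\frac12\operatorname{Tr}(\Sigma_a^jM)+c_a^j\}$ are uniformly Lipschitz and vanish at $0$. We may assume that they converge locally uniformly to a function $F$ as in Section 2.3.

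**(iv) The limit equation.** Let $v-\phi$ have a strict local maximum at an interior point, with $\phi$ smooth and compactly supported. On a fixed small neighborhood, the functions $v_j-\phi$ attain their maxima at points $(t_j,x_j)$ converging to it.

Values outside that neighborhood contribute $o(\tau_j)$ to one step, by the Gaussian tails and the cubic growth bound. Monotonicity and Taylor's formula give
$$\phi(t_j,x_j)\le\mathcal B_j[\phi(t_j-\tau_j,\cdot)](x_j)+o(\tau_j)=\phi(t_j-\tau_j,x_j)+\tau_jF_j(D^2\phi(t_j,x_j))+o(\tau_j).$$
The Taylor remainders are uniform in $a$ and do not involve $c_a^j$. Thus $\partial_t\phi\le F(D^2\phi)$ at the limit point. Minima are treated in the same way, so $v$ is a viscosity solution.

**(v) Conclusion.** Let $p$ be the quadratic Taylor polynomial of $v(1,\cdot)$ at $0$. By (2), for large $j$,
$$|v_j(1,x)-p(x)|\le\begin{cases}C|x|^{2+\bar\alpha}+\theta^3,&|x|\le1,\\ C|x|^3,&|x|>1.\end{cases}$$
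Both bounds are at most $C_*\theta^{2+\bar\alpha}w_3(x/\theta)$, with $C_*$ independent of $\theta$. This contradicts the choice of $v_j$. ∎

### A.2 Splitting and Freezing

Fix $\chi\in C_c^\infty(B_1)$ with integral one and vanishing first and second moments. Write $f^{[s]}=f*s^{-d}\chi(\cdot/s)$.

**Lemma 13 (Smooth Part and Small Remainder).** Let $f$ be bounded and Borel, with $E(f;x_0,s)\le As^{2+\beta}$ for all $x_0$ and all $s\ge s_0$. Put $\varphi=f^{[s_0]}$ and $\psi=f-\varphi$. For $\gamma\in[\beta,1)$, $R\ge s_0$ and $j=1,2$,
$$\|\psi\|_\infty\le CAs_0^{2+\beta},\qquad [D^2\varphi]_\gamma\le CAs_0^{\beta-\gamma},\qquad\|D^j(\varphi-f^{[R]})\|_\infty\le CAR^{2+\beta-j}.$$

*Proof.* The convolution reproduces quadratics. Subtracting a nearly optimal quadratic at each point gives, for $s_0\le s\le s'\le2s$,
$$\|f-f^{[s]}\|_\infty\le CAs^{2+\beta},\quad\|D^j(f^{[s]}-f^{[s']})\|_\infty\le CAs^{2+\beta-j},\quad\|D^3f^{[s]}\|_\infty\le CAs^{\beta-1}.$$
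The first assertion follows at once, and the third follows by dyadic summation.

For the second, let $R=|x-y|$. If $R\ge s_0$, comparison with $f^{[R]}$ gives $|D^2\varphi(x)-D^2\varphi(y)|\le CAR^\beta$. If $R<s_0$, the third-derivative estimate gives the bound $CAs_0^{\beta-1}R$. Both are at most $CAs_0^{\beta-\gamma}R^\gamma$. ∎

We use two classical linear facts (Ladyzhenskaya et al., 1968, Chapter IV). The global and interior Schauder estimates give, for $\gamma\in\{\beta,\alpha\}$,
$$\|S_k^a\varphi\|_{C^{2,\gamma}}\le C(1+\|\varphi\|_{C^{2,\gamma}}),\qquad\|P_k^a\psi\|_{C^{2,\gamma}}\le C\delta^{-1-\gamma/2}\|\psi\|_\infty. \tag{6}$$
By the parametrix construction, the transition density differs from the frozen Gaussian density by at most $C\delta^{(\alpha-d)/2}e^{-c|x-y|^2/\delta}$. Hence
$$\big\|P_k^a(x,\cdot)-N\big(x,\delta\Sigma(T-t_{k+1},x,a)\big)\big\|_{TV}\le C\delta^{\alpha/2}. \tag{7}$$

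**Lemma 14 (Freezing the Coefficients).** Let $1\le\ell\le n$ and $\rho=\sqrt{\ell\delta}$. Let $\Sigma_a,b_a,r_a$ be the coefficients at $(T-t_n,x_0,a)$, and let $\bar P_s^a$ be the Gaussian semigroup with drift $b_a$ and covariance $\Sigma_a$. Suppose $f=\varphi+\psi$ with $\varphi\in C_b^\infty$ and $\psi$ bounded and Borel. For $n-\ell\le k<n$,
$$|S_k^af(x)-\bar P_\delta^af(x)-\delta r_a|\le C\delta(\rho+|x-x_0|)^\alpha H(\varphi,\psi),$$
where
$$H(\varphi,\psi)=1+\|D\varphi\|_\infty+\|D^2\varphi\|_\infty+\|\psi\|_\infty/\delta.$$

*Proof.* During the step, the coefficients at $(s,X_s)$ differ from their frozen values by at most $C(\rho+|x-x_0|)^\alpha$ in mean. This bounds the reward term.

Let $\mathcal L_s^a$ and $\bar{\mathcal L}^a$ be the true and frozen generators. Itô's formula gives
$$P_k^a\varphi(x)-\bar P_\delta^a\varphi(x)=\mathbb E\int_{T-t_{k+1}}^{T-t_k}(\mathcal L_s^a-\bar{\mathcal L}^a)\bar P^a_{T-t_k-s}\varphi(X_s)\,ds.$$
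Convolution does not increase the sup norms of derivatives, so this term has the required bound.

Finally, use (7) and the total-variation bound between nondegenerate Gaussians. The two transition laws are within $C(\delta^{\alpha/2}+(\rho+|x-x_0|)^\alpha+\sqrt\delta)$ of each other. Since $\sqrt\delta\le\delta^{\alpha/2}\le\rho^\alpha$, this bounds the contribution of $\psi$. ∎

### A.3 Proof of Theorem 5

Put $\mu_k=t_{k+1}^{-(1+\beta)/2}$.

**(i) A preliminary bound.** A standard mollification $g_s$ of $g$ satisfies $\|\sup_aS_j^ag_s-g_s\|_\infty\le C\delta(1+1/s)$. Also,
$$\sum_{j=1}^k\delta^{1+\beta/2}t_j^{-(1+\beta)/2}\le C\delta^{\beta/2}t_k^{(1-\beta)/2}\le C\sqrt{t_k}. \tag{8}$$
Nonexpansiveness, with $s=\sqrt{t_k}$, gives $\|u_k-g\|_\infty\le C\sqrt{t_k}$. Subtracting the constant $g(x_0)$, we obtain for $s,R>0$ and $j=1,2$,
$$E(u_k;x_0,s)\le C(s+\sqrt{t_k}),\qquad\|D^ju_k^{[R]}\|_\infty\le CR^{-j}(R+\sqrt{t_k}). \tag{9}$$

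**(ii) Choice of scales.** Fix $\theta\in(0,1)$ with $C_*\theta^{\bar\alpha-\beta}\le1/12$. Take $\tau_0$ from Lemma 12 and set $s_0=\sqrt{\delta/\tau_0}$. Define
$$M=\max_{0\le k\le n_*}\ \sup_{x_0}\ \sup_{s\ge s_0}\frac{E(u_k;x_0,s)}{\mu_ks^{2+\beta}} .$$
This is finite because the $u_k$ are bounded. We will prove $M\le C$, and may assume $M>0$.

Let $\epsilon\in(0,\frac12)$ satisfy $\epsilon K\sqrt T\le\tau_0$. Below, $C$ may depend on $\theta$ and $\tau_0$, while only $C_\epsilon$ may depend on $\epsilon$.

Fix $n\le n_*$, $x_0$ and $s\ge s_0$. Put
$$\ell=\lceil s^2/(\theta^2\delta)\rceil,\qquad\rho=\sqrt{\ell\delta},\qquad R=\epsilon\sqrt{t_{n+1}} .$$
Then $s\le\theta\rho\le\sqrt2\,s$ and $1/\ell\le\tau_0$. If $\rho>R$, then (9) gives $E(u_n;x_0,s)\le C_\epsilon\mu_ns^{2+\beta}$.

Assume from now on that $\rho\le R$. Then $\ell\le(n+1)/4$, so $\mu_k\le\frac43\mu_n$ for $n-\ell\le k\le n$.

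**(iii) Control of lower derivatives.** For these $k$, split $u_k=\varphi_k+\psi_k$ by Lemma 13, with $A=2M\mu_n$. We have $s_0\le\rho\le R\le\epsilon\sqrt T$ and $s_0^2=\delta/\tau_0$. Lemma 13 and (9) therefore give
$$H(\varphi_k,\psi_k)\le CM\mu_nR^\beta+C_\epsilon t_{n+1}^{-1/2}\le(C\epsilon^\beta M+C_\epsilon)\mu_n=:\bar H .$$
We take $C_\epsilon\ge1$, so that $\bar H\ge\mu_n$.

Write $w(x)=w_3((x-x_0)/\rho)$. Choose a quadratic $p$ with
$$|u_{n-\ell}-p|\le2M\mu_n\rho^{2+\beta}w. \tag{10}$$
Convolving at scale $\rho$ gives $|D^2p-D^2u_{n-\ell}^{[\rho]}(x_0)|\le CM\mu_n\rho^\beta$. By Lemma 13 again, $|D^2p|\le C\bar H$.

**(iv) Comparison with the frozen recursion.** In the notation of Lemma 14, put
$$c_a=r_a+b_a\cdot Dp(x_0)+\tfrac12\operatorname{Tr}(\Sigma_aD^2p),\qquad\bar c=\sup_ac_a,$$
$$v_i=u_{n-\ell+i}-p-i\delta\bar c,\qquad\bar{\mathcal B}v=\sup_a\{\bar P_\delta^av+\delta(c_a-\bar c)\}.$$
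Because $p$ is quadratic,
$$\bar P_\delta^ap(x)+\delta r_a=p(x)+\delta c_a+\delta\,b_a^\top D^2p\,(x-x_0)+\tfrac12\delta^2b_a^\top D^2p\,b_a .$$
Together with Lemma 14 and (3), this yields, for $0\le i<\ell$,
$$|v_{i+1}-\bar{\mathcal B}v_i|\le C\delta\bar H\big[(\rho+|x-x_0|)^\alpha+|x-x_0|+\delta\big]+2\delta^{1+\beta/2}\mu_n\le C\delta\rho^\beta\bar Hw .$$
The last step uses $\sqrt\delta\le\rho\le\sqrt T$ and $\beta\le\alpha$.

In the variable $(x-x_0)/\rho$, the operator $\bar{\mathcal B}$ has the form of Section A.1. Its step is $1/\ell$, its constants are $\rho^2(c_a-\bar c)$, and its drifts satisfy $|\rho b_a|\le\tau_0$. Summing the errors with (5) gives
$$|v_\ell-\bar{\mathcal B}^\ell v_0|\le C\rho^{2+\beta}\bar Hw.$$
Lemma 12 and (10) now give
$$E(u_n;x_0,s)\le E(v_\ell;x_0,\theta\rho)\le2C_*\theta^{2+\bar\alpha}M\mu_n\rho^{2+\beta}+C\rho^{2+\beta}\bar H .$$

**(v) Absorption.** Use $(\theta\rho)^{2+\beta}\le3s^{2+\beta}$ and the choice of $\theta$. Taking the supremum over both cases in (ii),
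$$M\le(\tfrac12+C\epsilon^\beta)M+C_\epsilon .$$
Fix $\epsilon$ so small that $C\epsilon^\beta\le\frac14$. Then $M\le C$.

**(vi) The final diffusion step.** For any $n\le n_*$, Lemma 13 gives $u_n=\varphi+\psi$ with
$$\|\psi\|_\infty\le C\mu_n\delta^{1+\beta/2},\qquad[D^2\varphi]_\gamma\le C\mu_n\delta^{-(\gamma-\beta)/2}.$$
By (i), $\|\varphi\|_\infty\le C$. Interpolation and $\mu_n\ge T^{-(1+\beta)/2}$ then give $\|\varphi\|_{C^{2,\gamma}}\le C\mu_n\delta^{-(\gamma-\beta)/2}$. Applying (6) to $S_n^au_n=S_n^a\varphi+P_n^a\psi$ proves the theorem. ∎

## Appendix B. Proofs for the Stability Analysis

### B.1 Proof of Theorem 7

**(i) Closing the induction.** Put $u_k=\hat V_k$ and $e_k=\hat V_k-\sup_a\hat Q^{(k)}(\cdot,a)$. These functions are Borel, since suprema of continuous functions are lower semicontinuous.

Suppose (3) holds at all indices below $k$, which is vacuous for $k=1$. Theorem 5 with $n_*=k-1$ bounds $\hat Q^{(k)}$ in $C^{2,\beta}$ and in $C^{2,\alpha}$. By Assumption 2,
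$$\|e_k\|_\infty\le\Lambda h^{2+\alpha}C_0\delta^{-(\alpha-\beta)/2}t_k^{-(1+\beta)/2}+\zeta\le C_1\eta\,\delta^{1+\beta/2}t_k^{-(1+\beta)/2}, \tag{11}$$
where $C_1=\max\{C_0,T^{(1+\beta)/2}\}$. With $\eta_0=1/C_1$, this is (3) at index $k$. The regularity bound follows for every $k$.

**(ii) Summing the errors.** The exact Bellman step is nonexpansive. By (11) and (8),
$$\|\hat Q^{(k)}-Q^{(k)}\|_\infty\le\sum_{j=1}^{k-1}\|e_j\|_\infty\le C\eta\,\delta^{\beta/2}.\qquad∎$$

### B.2 Proof of Theorem 10

In (i)–(iii) we measure space in units of $h$. Put $\tau=\delta/h^2$, let $P_\tau^a$ be convolution with $N(0,\tau\Sigma_a)$, and write $\mathcal I=\mathcal I_1$. Constants depend only on the spline degree $2q-1$.

**(i) The unstable pattern.** The function $\sqrt2\cos(\frac\pi2(x-\frac12))$ takes the periodic values $1,1,-1,-1$ on $\mathbb Z$. Let $\phi$ be its spline interpolant, and set
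$$U(x)=\prod_{i=1}^5\sqrt2\cos\big(\tfrac\pi2(x_i-\tfrac12)\big),\qquad\Phi=\mathcal IU=\prod_{i=1}^5\phi(x_i).$$
Put $\varsigma_p=\sum_{n\in1+4\mathbb Z}n^{-p}$. The bounded spline interpolant of $e^{\mathrm i\pi z/2}$ is
$$\varsigma_{2q}^{-1}\sum_{n\in1+4\mathbb Z}n^{-2q}e^{\mathrm i\pi nx/2}.$$
Indeed, this function has the right nodal values, and its derivative of order $2q$ is a measure supported on $\mathbb Z$. Differentiating gives, for $z\in\mathbb Z$,
$$\phi'(z)=(-1)^z\lambda_1\phi(z),\qquad\phi''(z)=-\lambda_2\phi(z),$$
where
$$\lambda_1=\frac\pi2\frac{\varsigma_{2q-1}}{\varsigma_{2q}},\qquad\lambda_2=\frac{\pi^2}4\frac{\varsigma_{2q-2}}{\varsigma_{2q}} .$$
For cubic splines, $\lambda_1=3/2$ and $\lambda_2=3$. For every $q\ge2$ we have $\varsigma_{2q-1}\ge26/27$, $\varsigma_{2q}\le\pi^4/96$ and $\varsigma_{2q-2}\le\pi^2/8$. Therefore
$$\frac{\lambda_1^2}{\lambda_2}\ge\Big(\frac{26}{27}\Big)^2\frac{768}{\pi^6}>0.74>\frac{11}{16}.$$

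For $z\in\mathbb Z^5$, formula (4) gives
$$G(z,a):=\tfrac12\operatorname{Tr}\big(\Sigma_aD^2\Phi(z)\big)=\tfrac12U(z)\Big[\lambda_1^2\big(J^2-5\big)-\tfrac{11}2\lambda_2\Big],\qquad J=\sum_i(-1)^{z_i}a_i .$$
Where $U(z)=1$, the best action has $J^2=25$. Where $U(z)=-1$, it has $J^2=1$. Hence
$$\max_aG(z,a)=6\lambda_1^2+\lambda U(z),\qquad\lambda:=\frac{16\lambda_1^2-11\lambda_2}4>0. \tag{12}$$
Thus the high nodes rise faster than the low ones.

**(ii) Symmetry.** Consider the group acting on pairs $(x,a)$ generated by two families of maps:

- the translations $x\mapsto x+2\mathbf e_i+2\mathbf e_j$, including $i=j$, which leave $a$ unchanged;
- the reflections $(x_i,a_i)\mapsto(1-x_i,-a_i)$.

It preserves $U$, $\Phi$ and $\mathbb Z^5$. Diffusion, interpolation and maximization all preserve invariance under this group.

The group has exactly two orbits on $\mathbb Z^5$, namely $\{U=1\}$ and $\{U=-1\}$. To see this, use reflections to make every coordinate even, and then translate to $0$ or $2\mathbf e_1$.

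**(iii) An invariant cone.** Let $L_*$ be a constant to be fixed below. Say that $V$ has *amplitude* $y\ge0$ if it is invariant and
$$V=\text{const}+y\Phi+\psi,\qquad\psi|_{\mathbb Z^5}=0,\qquad\operatorname{Lip}\psi\le L_*\tau y .$$
Put $C_U=\frac12\max_a\|\operatorname{Tr}(\Sigma_aD^2U)\|_\infty$. Let $f(z,a)$ be invariant, with $|f(z,a)-\varrho U(z)|\le C_U\tau\varrho$ for some $\varrho\ge0$. Define
$$Q(z,a)=P_\tau^aV(z)+f(z,a),\qquad V'=\max_a\mathcal I[Q(\cdot,a)].$$
We claim that there are $L_*$ and $\tau_1>0$ such that, for $\tau\le\tau_1$, the function $V'$ has amplitude
$$y'\ge(1+\lambda\tau/2)\,y+\varrho/2. \tag{13}$$

Since $\Phi\in C^{2,1}$, we have $P_\tau^a\Phi(z)=U(z)+\tau G(z,a)+O(\tau^{3/2})$. Since $\psi(z)=0$, we have $|P_\tau^a\psi(z)|\le CL_*\tau^{3/2}y$. Thus
$$Q(z,a)=\text{const}+(y+\varrho)U(z)+\tau yG(z,a)+O\big((1+L_*)\tau^{3/2}y+\tau\varrho\big), \tag{14}$$
with an implied constant independent of $L_*$.

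By (ii), $\max_aQ(z,a)$ is exactly of the form $c'+y'U(z)$. By (12) and (14),
$$y'=(1+\lambda\tau)y+\varrho+O\big((1+L_*)\tau^{3/2}y+\tau\varrho\big).$$
This gives the inequality in (13) whenever $(1+L_*)\sqrt\tau\le c_1$, for a small $c_1\le1$ independent of $L_*$.

Under the same condition, (14) shows that the gaps $\Delta(z,a)=Q(z,a)-\max_{a'}Q(z,a')$ satisfy $|\Delta|\le C\tau(y+\varrho)\le2C\tau y'$. Now
$$V'=c'+y'\Phi+\max_a\mathcal I[\Delta(\cdot,a)].$$
The last term vanishes on $\mathbb Z^5$. By the decay of $\mathsf L$ and $\mathsf L'$, its Lipschitz constant is at most $C_2\tau y'$, with $C_2$ independent of $L_*$. Choosing $L_*=C_2$ and $\tau_1=\min\{c_1^2/(1+L_*)^2,\,1/\lambda\}$ proves the claim.

**(iv) One reward for all grids.** Return to the original units. Take $\vartheta\in C_c^\infty((0,\frac12))$ with $\vartheta\ge0$ and $\int\vartheta=1$. Set
$$\vartheta_i(t)=\vartheta\big(i(i+1)t-i\big),\qquad r(1-t,x)=\sum_{i\ge1}e^{-i^2}\vartheta_i(t)\,U(4^ix).$$
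The support of $\vartheta_i$ lies in the first half of the interval $I_i=(\frac1{i+1},\frac1i)$. Derivatives of order $p$ of the $i$-th term are at most $C_pe^{-i^2}4^{ip}$. Hence $r$ is smooth, and it is $\mathbb Z^5$-periodic.

Let $h=4^{-j}$ and $\delta\le\tau_1h^2$. For large $j$, a step that meets the support of $\vartheta_j$ meets no other support.

For $i>j$, the function $U(4^ix)$ is $h\mathbb Z^5$-periodic. Until the iteration reaches the support of $\vartheta_j$, the nodal values $\hat Q^{(k)}(hz,a)$ are therefore independent of $z$. So $\hat V_k$ is constant, and has amplitude $0$.

From then until the end of $I_j$, only the $j$-th term acts. Its contribution to one step is
$$f_k(z,a)=e^{-j^2}\int_{t_k}^{t_{k+1}}\vartheta_j(t)\,P^a_{(t_{k+1}-t)/h^2}U(z)\,dt .$$
This satisfies the hypothesis of (iii) with $\varrho_k=e^{-j^2}\int_{t_k}^{t_{k+1}}\vartheta_j$. By (13), the amplitude is at least $e^{-j^2}/(2j(j+1))$ once the support has been passed.

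At least $1/(4j(j+1)\delta)$ further steps lie in $I_j$. Each multiplies the amplitude by at least $1+\lambda\tau/2\ge e^{\lambda\tau/4}$. At the last such step,
$$\|\hat Q^{(k)}\|_\infty\ge y_k\ge\frac1{2j(j+1)}\exp\Big(\frac{\lambda}{16j(j+1)h^2}-j^2\Big).$$
Since $j=\log(1/h)/\log4$, the theorem follows with $\kappa_1=\tau_1^{-1/2}$. ∎

### B.3 Proof of Proposition 11

**(i) Reduction to one coefficient.** Measure space in units of $1/n$. Put $\tau=n^2\delta$, and now let $U(x)=\prod_i\cos x_i$. The projection $\Pi$ keeps the frequencies with $|\xi|_\infty\le1$, and it commutes with $P_\tau^a$. Thus $v_k=\Pi\hat V_k$ satisfies
$$v_0=e^{-n}U,\qquad v_{k+1}=\Pi\max_aP_\tau^av_k .$$
The function $\max_aP_\tau^aU$ is invariant under every translation $\pi(\mathbf e_i+\mathbf e_j)$, including $i=j$. Its frequencies are therefore integer vectors whose coordinates have equal parity. Only $0$ and $\{-1,1\}^d$ survive the projection.

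The function is also even in each variable, so its projection has the form $\text{const}+\mu U$. If $\mu>0$, positive homogeneity gives $v_k=\text{const}+e^{-n}\mu^kU$. By Taylor's formula,
$$\mu=1+\frac\tau2\,\Gamma+O(\tau^2),\qquad\Gamma=\frac{\int U\max_a\operatorname{Tr}(\Sigma_aD^2U)}{\int U^2}.$$

**(ii) The sign of $\Gamma$.** With $Y_i=\tan x_i$,
$$\operatorname{Tr}(\Sigma_aD^2U)=U\big[(a\cdot Y)^2-|Y|^2-\tfrac{11}{10}d\big].$$
Consequently,
$$U\max_a\operatorname{Tr}(\Sigma_aD^2U)\ge U^2\Big[\mathbf 1_{U>0}\Big(\sum_i|Y_i|\Big)^2-|Y|^2-\tfrac{11}{10}d\Big].$$
Under the probability measure proportional to $U^2dx$, the $Y_i$ are independent, with $\mathbb EY_i^2=1$ and $\mathbb E|Y_i|=2/\pi$. Translation by $\pi\mathbf e_1$ shows that the sign of $U$ is uniform and independent of $Y$. Therefore
$$\Gamma\ge d\Big[\frac{2(d-1)}{\pi^2}-\frac85\Big]>0\qquad(d\ge9).$$

**(iii) Growth.** For $\tau\le\tau_1$ with $\tau_1$ small, we have $\mu\ge e^{c\tau}$. Using the normalized $L^2$ norm and $N\tau=n^2$,
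$$\|\hat Q^{(N)}\|_\infty\ge\|P_\tau^av_{N-1}\|_{L^2}\ge c'e^{-n}\mu^{N-1}\ge c''e^{cn^2-n}.$$
Decreasing $c$ gives the assertion for large $n$. ∎

## Appendix C. Discussion

The threshold is identified up to constants. Our $\kappa_0$ comes from compactness and is not explicit, and we do not describe the range $\kappa_0<h/\sqrt\delta<\kappa_1$. We do not know whether spline interpolation can be unstable in dimensions below five. We also make no claim that the rate $\delta^{\beta/2}$ is optimal.

Theorem 10 concerns the iteration (1), in which the reconstruction is followed by a true diffusion step. It is not an information-theoretic lower bound, and it does not exclude other algorithms that use fewer than $\delta^{-d/2}$ sensors.
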